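# Near-optimality of layered architectures and a threshold for axon diversity in linear-Gaussian sensorimotor control

Claude

*Autonomous unpublished manuscript*

**Significance.** Theories of sensorimotor control usually begin with layers, such as reflex and planning, and then ask how well those layers perform. We begin with the cost of axons alone and allow every possible controller. For linear tasks with Gaussian disturbances and quadratic error, no controller saves more than a fixed factor of nerve area over one explicit layered design. For trail following with advance warning, we also find exactly when a large nerve should mix axon sizes.

## Abstract

A bit sent along a fast axon takes more nerve area than a bit sent along a slow one. Nakahira, Liu, Sejnowski and Doyle proposed that layers with diverse delays and rates overcome this speed-accuracy trade-off (SAT). They analyzed a prescribed two-layer controller for a scalar plant. Here we compare layering with all causal controllers, including nonlinear ones that code jointly across noiseless channels of different delays. We prove that every nerve can be replaced by a layered nerve of at most 72 times the area that does at least as well, in mean squared error, on every linear-Gaussian task. The constant does not depend on dimension, poles, zeros or preview. The layers use scalar quantizers and exchange no messages, and their errors add. This determines the system SAT of such tasks up to a constant factor in area. For trail following with finitely many Brownian disturbances and positive advance warnings, we find the exact optimal error and nerve composition in the limit of large area. In this limit, diversity helps precisely when an explicit inequality holds, and some tasks need a number of axon sizes proportional to the number of octaves spanned by their warnings.

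---

A mountain biker learns of a bend seconds before reaching it, of a rock a moment before, and of a rut only on impact. The steering commands for all three travel along nerves of limited cross-section. How should that cross-section be divided between fast and slow axons, and what should each kind carry?

Nakahira, Liu, Sejnowski and Doyle gave this question a quantitative form (1, 2). In their model, a bundle of axons with delay $T$ and area $\lambda$ carries $R=\lambda T$ bits per unit time. They assigned bumps to a reflex loop and trail curvature to a planning loop, and showed that the errors of the two loops add. Performance improved when the loops could use different axons, an effect they named a diversity-enabled sweet spot (DESS). They proposed DESSs as a universal design principle.

Two questions separate the example from the principle. The first is whether layering is a good use of the hardware at all. A controller could spread each disturbance over all axons, or use fast bits to change the meaning of slow bits still in transit. It is not evident that such designs gain little, especially for plants with many states. The second question is when diversity is necessary, once uniform nerves are also allowed their best controller.

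We answer the first question for all linear-Gaussian tasks, up to a constant factor in area. We answer the second exactly for trail following with advance warning, in the limit of large area. Both answers rest on one entropy argument, which allows messages to arrive in a different order from the one in which they were sent. Proofs are in Materials and Methods.

## Results

### A model with no prescribed architecture

*Tasks.* The sensors observe a standard Brownian motion $W$ of any finite dimension. A *task* is a matrix-valued function $g$ on $[0,\infty)$, square integrable on bounded intervals. It defines the ideal command

$$z(t)=\int_0^t g(t-s)\,dW(s).$$

In trail following, $z$ is the accumulated displacement of the trail, the actual command $\hat z$ is the accumulated steering, and $z-\hat z$ is the lateral error. Proposition 1 puts general feedback problems in this form.

*Component SATs.* A *nerve* is a finite or countable family of channels with delays $T_\nu>0$ and rates $R_\nu$. Following ref. 1, its area is

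$$\lambda=\sum_\nu R_\nu/T_\nu<\infty .$$

Channel $\nu$ emits bits at times chosen in advance, possibly several at once. It may emit at most $R_\nu H$ bits in $[0,H]$, for every $H$. Each bit arrives $T_\nu$ after its emission. We write

$$R(T)=\sum_{\nu:\,T_\nu<T}R_\nu .$$

Since $R(T)\le\lambda T$, only finitely many bits arrive before any given time.

*System SATs.* A *controller* chooses the emission times, the bits and the command. A bit emitted at time $s$ may be any measurable function of $W$ on $[0,s]$ and of a shared random seed independent of $W$. The command $\hat z(t)$ may be any measurable function of $t$, the seed and the bits that have arrived by time $t$. The error is

$$D=\limsup_{H\to\infty}\frac1H\int_0^H\mathbb E|z(t)-\hat z(t)|^2\,dt .$$

**Table 1. Main notation.**

| Symbol | Description |
|---|---|
| $g$ | Task |
| $\lambda$ | Nerve area |
| $R(T)$ | Total rate of the channels with delay less than $T$ |
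| $D$ | Mean squared error |
| $\ell$ | Time scale of a layer, a power of 2 |
| $v_{\ell,a,i}$ | Variances of the updates carried by layer $\ell$ |
| $d_\ell(\rho)$ | Distortion-rate function of layer $\ell$ |

### Layers defined by forecast horizon

For each $\ell\in\{2^j:j\in\mathbb Z\}$, divide time into *windows* $J=[m\ell,(m+1)\ell)$, $m\ge0$. Give $J$ the *planning time* $s(J)=(m-1)\ell$. Let $J^+$ be the window of length $2\ell$ that contains $J$, and put $\Lambda(J)=(s(J^+),s(J)]\cap(0,\infty)$. The *update* for $J$ is the random path

$$Y_J(t)=\int_{\Lambda(J)}g(t-s)\,dW(s),\qquad t\in J .$$

It is the change in the forecast of $z$ on $J$ since the next slower layer made its plan. For fixed $t$, the intervals $\Lambda(J)$ with $J\ni t$ partition $(0,t)$. Hence

$$z(t)=\sum_{J\ni t}Y_J(t),\tag{1}$$

and the terms are independent.

The update is zero for $m=0,1$. For $m\ge2$, the interval $\Lambda(J)$ has length $a\ell$, where $a=1$ for even $m$ and $a=2$ for odd $m$. The principal components of $Y_J$ in $L^2(J)$ have variances $v_{\ell,a,1}\ge v_{\ell,a,2}\ge\cdots$. These are the squared singular values of the Hilbert–Schmidt operator

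$$(\Gamma_{\ell,a}\psi)(t)=\int_0^{a\ell}g(\ell+t+s)\,\psi(s)\,ds,\qquad 0\le t\le\ell .$$

The Gaussian distortion-rate function of this stream of updates is

$$d_\ell(\rho)=\min\Big\{\frac1{2\ell}\sum_{a,i}v_{\ell,a,i}\,4^{-r_{a,i}}\;:\;r_{a,i}\ge0,\ \ \frac1{2\ell}\sum_{a,i}r_{a,i}\le\rho\Big\}.$$

A *layered controller* has one channel of delay $\ell$ for each layer in use. At time $s(J)$, layer $\ell$ applies scalar quantizers to finitely many principal components of $Y_J$. The bits arrive as $J$ begins. The command is the sum of the decoded updates.

### Every nerve is matched by a layered nerve

**Theorem 1.**

*(A) Given a nerve of area $\lambda$, define*

$$\rho_\ell=\sum_{\ell'\le\ell}\big[R(3\ell')+R(4\ell')\big],$$

*where $\ell'$ runs over powers of 2. Then $\sum_\ell\rho_\ell/\ell\le24\lambda$. For every task, every controller on this nerve satisfies*

$$D\ \ge\ \sum_\ell d_\ell(\rho_\ell).\tag{2}$$

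*(B) Let $\rho_\ell\ge0$ be any rates with $\sum_\ell\rho_\ell/\ell<\infty$. For every task, some layered controller with rate $3\rho_\ell$ at delay $\ell$ satisfies $D\le\sum_\ell d_\ell(\rho_\ell)$.*

*Hence every nerve of area $\lambda$ has a layered counterpart of area at most $72\lambda$, on which a layered controller does at least as well as every controller on the original nerve. The same counterpart serves for all tasks.*

The factor 72 applies to area only, and nothing is lost in error. This matters because the error can depend exponentially on the area, as an example below shows.

Eq. 2 holds whether or not the controller has layers. If $4\ell$ is at most the shortest delay in the nerve, then $\rho_\ell=0$ and the whole variance of layer $\ell$ is charged. These terms play the role of the delay error in ref. 1, and the others play the role of the rate error.

### System SATs for plants with poles and zeros

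A bit in layer $\ell$ has price $1/\ell$. The best allocation is therefore reverse water-filling with a level proportional to $1/\ell$. For $\mu>0$, put

$$\lambda(\mu)=\sum_{\ell,a,i}\frac{1}{4\ell^2}\log_2^+\frac{\ell\,v_{\ell,a,i}}{\mu},\qquad D(\mu)=\sum_{\ell,a,i}\frac1{2\ell}\min\Big(v_{\ell,a,i},\frac\mu\ell\Big).$$

**Corollary 1.** *Suppose $\lambda(\mu)<\infty$. Every controller on a nerve of area at most $\lambda(\mu)/24$ has error at least $D(\mu)$. Some layered controller of area $3\lambda(\mu)$ has error at most $D(\mu)$.*

In this allocation, doubling a layer's delay halves the variance that it leaves unresolved in each transmitted component. Fast coarse layers and slow fine layers thus follow from the component SAT.

The result covers output feedback. Consider the linear-quadratic-Gaussian (LQG) problem

$$dx=(\mathsf Ax+\mathsf Bu)\,dt+dw_1,\qquad dy=\mathsf Cx\,dt+dw_2,$$

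with independent Brownian noises, $w_2$ nondegenerate, and running cost $x^\top\mathsf Qx+u^\top\mathsf Su$, where $\mathsf Q\succeq0$ and $\mathsf S\succ0$. Make the usual stabilizability and detectability assumptions. Let $x(0)$ be an independent centered Gaussian with the stationary filter covariance. Include the Riccati terminal penalty in the cost before taking its long-run average. The sensors see $y$, and $u$ depends only on the seed and the bits received.

**Proposition 1.** *Let $\mathsf K$ be the optimal state feedback gain and $\mathsf L$ the Kalman gain for normalized innovations. Controllers for this problem correspond one to one with controllers, on the same nerve, for the task $g(s)=\mathsf S^{1/2}\mathsf Ke^{\mathsf As}\mathsf L$. The cost equals the unconstrained LQG optimum plus $D$.*

The nonzero $v_{\ell,a,i}$ are then the nonzero eigenvalues of $\mathsf O_\ell\,e^{\mathsf A\ell}\,\mathsf P_{a\ell}\,e^{\mathsf A^\top\ell}$, where

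$$\mathsf O_T=\int_0^Te^{\mathsf A^\top s}\mathsf K^\top\mathsf S\mathsf Ke^{\mathsf As}ds,\qquad \mathsf P_T=\int_0^Te^{\mathsf As}\mathsf L\mathsf L^\top e^{\mathsf A^\top s}ds .$$

Ref. 1 asks how poles and zeros affect the link between component and system SATs. In the LQG setting, these Gramians answer that question up to the factor 72.

Two scalar tasks illustrate Corollary 1.

- For unforeseen bumps, $g\equiv\sigma$, the only nonzero variance is $a\sigma^2\ell^2$. Both sums are dominated by $\ell\asymp(\mu/\sigma^2)^{1/3}$, so the least error has order $\sigma^2/\sqrt\lambda$.
- For an unstable pole, $g(s)=e^{\gamma s}$ with $\gamma>0$, the only nonzero variance has $\ln v\asymp\gamma\ell$ at large $\ell$. As $\mu\to\infty$, we get $\lambda(\mu)\asymp\gamma^2/\ln\mu$ and $\ln D(\mu)\sim\ln\mu$. The logarithm of the least error has order $\gamma^2/\lambda$ as $\lambda\to0$.

### Trail following with several advance warnings

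Let $n$ independent disturbances have intensities $\sigma_i^2>0$ and be seen with warnings $0<\tau_1<\dots<\tau_n$:

$$z(t)=\sum_{i=1}^n\sigma_iW_i(t-\tau_i),\qquad W_i(s)=0\ \text{ for } s\le0.\tag{3}$$

Put $\kappa=2/(\pi^2\ln2)$ and $S_i=\sum_{j\ge i}\sigma_j^2$. Put $w_i=1/\tau_i-1/\tau_{i+1}$, with $1/\tau_{n+1}=0$. Let $\hat S$ be the least concave majorant on $[0,1/\tau_1]$ of the origin and the points $(1/\tau_i,S_i)$. Let $p_i$ be its slope on $[1/\tau_{i+1},1/\tau_i]$, so that $0<p_1\le\dots\le p_n$.

**Theorem 2.** *Consider the task in Eq. 3.*

*(A) Fix a nerve with finitely many channels, with $R(\tau_1)>0$ and with no delay equal to any $\tau_i$. Let $D^{(\Omega)}$ be the infimum of the error when all its rates are multiplied by $\Omega$. Then*

$$\lim_{\Omega\to\infty}\Omega\,D^{(\Omega)}=\kappa\sum_{i=1}^n\frac{\sigma_i^2}{R(\tau_i)} .\tag{4}$$

*(B) For $1\le k\le\infty$, let $D_k(\lambda)$ be the infimum of the error over all nerves of area at most $\lambda$ with at most $k$ distinct delays. Then $\lambda D_k(\lambda)\to\kappa V_k$ as $\lambda\to\infty$, where*

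$$V_k=\min\Big\{\sum_i\frac{\sigma_i^2}{C_i}\;:\;0=C_0<C_1\le\dots\le C_n,\ \ \sum_i\frac{C_i-C_{i-1}}{\tau_i}\le1\Big\}$$

*and $C_1,\dots,C_n$ may take at most $k$ distinct values.*

*(C) We have $V_\infty=\big(\sum_iw_i\sqrt{p_i}\big)^2$, and the unique minimizer has $C_i\propto\sqrt{p_i}$.*

By Eq. 4, each disturbance is rejected as well as if it had sole use of every axon fast enough to carry it. This is achieved by a cascade in which each faster stage encodes its own disturbance together with the residual of the slower stages. The optimum in part B is approached by placing a rate of about $\lambda(C_i-C_{i-1})$ at a delay just below $\tau_i$. For $k=\infty$, this gives one axon size for each vertex of $\hat S$ other than the origin.

Since the error is asymptotically $\kappa V_k/\lambda$, the ratio $V_k/V_\infty$ is the extra area needed at small error when only $k$ axon sizes are available.

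**Corollary 2.**

*(A) Diversity strictly helps, in the sense that $V_\infty<V_1$, if and only if $\tau_iS_i>\tau_1S_1$ for some $i$. For two disturbances, the condition is*

$$\frac{\tau_2}{\tau_1}>1+\frac{\sigma_1^2}{\sigma_2^2}.$$

*(B) If $\tau_i=\sigma_i^2=2^i$ for $i=1,\dots,n$, then for $1\le k\le n$,*

$$\frac{V_k}{V_\infty}\ge\frac14\Big(\frac kn\Big)^2\,2^{n/k}.$$

Different warnings alone therefore do not create a sweet spot at leading order. The better-foreseen disturbances must also be large enough. When they are, the gain can be substantial: for $\sigma_2=10\sigma_1$ and $\tau_2=100\tau_1$, a uniform nerve needs about 25 times the optimal area. In part B, staying within a fixed factor of the optimum requires $k$ to grow in proportion to $n$.

## Discussion

### Comparisons with previous studies

*Layering and diversity.* The component SAT, the role of advance warning and the DESS hypothesis come from refs. 1–3. The two-layer formula of ref. 1 concerns a scalar plant with each disturbance assigned to a given loop. Matni, Ames and Doyle (4) obtain layers for much more general systems by relaxing and decomposing a synthesis problem, and treat the decomposition as a design choice. We know of no earlier bound on the loss from layering, relative to all controllers under the component SAT, that is uniform over plants.

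*Control with limited data rates.* Rate-cost bounds are well developed for a single channel (5–8), including a channel with delay (9). Sequential coding of correlated sources is treated in refs. 10–12. Iterating the entropy power inequality over time is a standard method for proving such lower bounds (6, 7, 12). That iteration follows the order of emission, which in a diverse nerve differs from the order of arrival. Our proof runs it down a tree of forecast windows, using a quantity that can be split between windows of any dimension.

*Borrowed tools.* The constant $\kappa$ is Berger's distortion-rate constant for Brownian motion (13). Coding endpoints separately from the paths between them follows Berger and Sahai and Mitter (13, 14). The cascade uses the sequential coding theorem of ref. 12. The partition behind Eq. 1 is the one used for hierarchical matrices (15). Summing information over a binary tree of time intervals resembles the method of Pătraşcu and Demaine (16).

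### Assumptions and limitations

*Disturbances.* We use the average-case framework, in continuous time and with Gaussian noise. We prove nothing about the worst-case framework that ref. 1 also studies. Theorem 2 is asymptotic and requires positive warnings. Unforeseen bumps are covered only by Theorem 1.

*Hardware.* Channels are noiseless, all positive delays are available, and rates need not correspond to whole axons. Computation and memory are free. The layered controller may use infinitely many slow layers, of finite total area. For unstable plants, their signals can be large and nearly cancel, so the construction relies on an exact internal model.

*Optimality.* We do not claim that 72 is the best constant. Theorem 1 shows that layering suffices, but other architectures may also be near-optimal.

## Conclusions

When the area needed for a bit is inversely proportional to its delay, one layered architecture is within a constant factor of optimal in area for all linear-Gaussian tasks. A sum of layer errors bounds the error of every controller from below. For trail following with positive warnings and large nerves, a concave majorant determines whether diversity helps and which axon sizes to use.

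## Materials and Methods

Differential entropy $h$, Shannon entropy $\operatorname{Ent}$ and mutual information $I$ are in nats. For $\theta>0$, put

$$f(v,\theta)=\min_{r\ge0}\{v4^{-r}+2\theta r\ln2\}=\min(v,\theta)+\theta\ln^+(v/\theta),$$

and put $f(v,0)=0$. The minimizer is $r=\frac12\log_2^+(v/\theta)$. Choosing $\theta$ to meet the rate constraint gives the usual reverse water-filling duality,

$$d_\ell(\rho)=\sup_{\theta\ge0}\Big\{\frac1{2\ell}\sum_{a,i}f(v_{\ell,a,i},\theta)-2\theta\rho\ln2\Big\}.\tag{5}$$

### An entropy bound for forecasts

Let $X\in\mathbb R^d$ be square integrable and let $U$ be a random element. For $\theta>0$, define

$$\Psi_\theta(X\mid U)=\sup_Z\Big\{2\theta\,h\Big(\frac{X+Z}{\sqrt{2\pi\theta}}\,\Big|\,U\Big)-\mathbb E|Z|^2\Big\}.$$

The supremum is over nondegenerate centered Gaussian vectors $Z$ independent of everything else. Put $\Psi_0=0$. The added noise prevents directions of small variance from making the entropy bound useless.

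**Lemma 1.** *For $\theta,\theta'\ge0$, the following hold.*

*(a) $\Psi_\theta(X\mid U)\le\mathbb E|X-\hat x(U)|^2$ for every estimator $\hat x$.*

*(b) $\Psi_\theta((X_1,X_2)\mid U)\le\Psi_\theta(X_1\mid U)+\Psi_\theta(X_2\mid U)$.*

*(c) $\Psi_\theta(X\mid U,M)\le\Psi_\theta(X\mid U)\le\Psi_\theta(X\mid U,M)+2\theta I(X;M\mid U)$.*

*(d) If $Y\in\mathbb R^d$ is Gaussian, is independent of $(X,U)$ and has covariance eigenvalues $v_i$, then*

$$\Psi_{\theta+\theta'}(X+Y\mid U)\ge\Psi_\theta(X\mid U)+\sum_if(v_i,\theta').$$

*Proof.* Parts a–c are trivial for $\theta=0$, so let $\theta>0$ in those parts.

(a) Entropy is at most cross-entropy against $N(\hat x(U),\theta\,\mathrm{Id})$. Hence

$$h(X+Z\mid U)\le\frac d2\ln(2\pi\theta)+\frac{\mathbb E|X-\hat x(U)|^2+\mathbb E|Z|^2}{2\theta}.$$

(b) Entropy is subadditive, and $|Z|^2=|Z_1|^2+|Z_2|^2$.

(c) Conditioning on $M$ lowers the entropy by $I(X+Z;M\mid U)$, which lies between $0$ and $I(X;M\mid U)$.

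(d) Choose $Z'$ diagonal in the eigenbasis of $Y$, with variances $\zeta_i\downarrow(\theta'-v_i)_+$. For $\theta'>0$,

$$2\theta'h\Big(\frac{Y+Z'}{\sqrt{2\pi\theta'}}\Big)-\mathbb E|Z'|^2=\sum_i\Big[\theta'\ln\frac{e(v_i+\zeta_i)}{\theta'}-\zeta_i\Big]\longrightarrow\sum_if(v_i,\theta').$$

It remains to show that $\Psi_{\theta+\theta'}(X+Y\mid U)\ge\Psi_\theta(X\mid U)+\Psi_{\theta'}(Y)$. If $\theta=0$ or $\theta'=0$, condition further on $X$ or on $Y$, respectively, and use part c.

Otherwise, use the entropy power inequality in Lieb's form (17). For independent vectors $F,G$ with finite second moments and finite entropies, it states that

$$(\theta+\theta')\,h\Big(\frac{F+G}{\sqrt{\theta+\theta'}}\Big)\ge\theta\,h\Big(\frac F{\sqrt\theta}\Big)+\theta'\,h\Big(\frac G{\sqrt{\theta'}}\Big).$$

Apply it, conditionally on $U$, to $F=(X+Z)/\sqrt{2\pi}$ and $G=(Y+Z')/\sqrt{2\pi}$. The noise $Z+Z'$ is admissible, and $\mathbb E|Z+Z'|^2=\mathbb E|Z|^2+\mathbb E|Z'|^2$. Take suprema over $Z$ and $Z'$. ∎

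### Proof of Theorem 1A

*Area.* Exchanging sums gives

$$\sum_\ell\frac{\rho_\ell}\ell=2\sum_\nu R_\nu\Big(\sum_{\ell>T_\nu/3}\frac1\ell+\sum_{\ell>T_\nu/4}\frac1\ell\Big).$$

Let $\ell_*$ be the least power of 2 above $T_\nu/4$. The bracket is $4/\ell_*$ if $\ell_*>T_\nu/3$, and $3/\ell_*$ otherwise. In both cases it is less than $12/T_\nu$. The total is at most $24\lambda$.

*Setup.* Assume $D<\infty$. Fix numbers $\theta_\ell\ge0$, only finitely many nonzero, and put $\Theta_\ell=\sum_{\ell'\ge\ell}\theta_{\ell'}$. Choose a scale $L$ with $\Theta_{2L}=0$, and let $H$ be a multiple of $2L$. Choose a scale $\ell_0\le L$ so small that $\theta_\ell=0$ for $\ell<\ell_0$ and every bit arriving before $H$ has delay at least $2\ell_0$.

Let $\Pi$ be the orthogonal projection onto step functions with dyadic mesh $\delta\le\ell_0$. We identify projected paths with their coordinates in the orthonormal basis of steps. For a window $J\subset[0,H)$ of length $\ell\in[\ell_0,2L]$, define:

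- $X_J$, the projection of the forecast of $z$ on $J$ given $W$ up to time $s(J)$;
- $U_J$, the seed together with the bits that are emitted by $s(J)$ and arrive before the end of $J$;
- $\Phi_J=\Psi_{\Theta_\ell}(X_J\mid U_J)$.

*One step down the tree.* Let $\ell\le L$, and let $X'_J$ be the restriction of $X_{J^+}$ to $J$. Then $X_J=X_J'+\Pi Y_J$. Let $U_J'$ consist of the seed and those bits of $U_J$ emitted by $s(J^+)$. It is part of $U_{J^+}$. Let $N_J$ be the number of remaining bits of $U_J$, all of which are emitted in $\Lambda(J)$. Let $F_J$ be the sum of $f(v,\theta_\ell)$ over the covariance eigenvalues $v$ of $\Pi Y_J$.

The update $Y_J$ is independent of $(X'_J,U'_J)$. Parts c, d and c of Lemma 1 give, in turn,

$$\begin{aligned}\Phi_J+2\Theta_\ell N_J\ln2&\ \ge\ \Psi_{\Theta_\ell}(X_J\mid U_J')\\&\ \ge\ \Psi_{\Theta_{2\ell}}(X'_J\mid U'_J)+F_J\\&\ \ge\ \Psi_{\Theta_{2\ell}}(X'_J\mid U_{J^+})+F_J .\end{aligned}$$

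By Lemma 1b, the final $\Psi$ terms for the two halves of $J^+$ sum to at least $\Phi_{J^+}$. Windows of length $2L$ have $\Phi_J=0$. Summing down the tree therefore gives

$$\sum_{|J|=\ell_0}\Phi_J\ \ge\sum_{\ell_0\le|J|\le L}\big(F_J-2\Theta_{|J|}N_J\ln2\big).\tag{6}$$

*The shortest windows.* Let $|J|=\ell_0$. A bit emitted after $s(J)$ that arrived before the end of $J$ would have delay less than $2\ell_0$. There are no such bits, so $\hat z$ on $J$ is a function of $U_J$. On $J$, the difference $\Pi z-X_J$ is centered and independent of $(X_J,U_J)$. By Lemma 1a,

$$\int_J\mathbb E|z-\hat z|^2\ge\mathbb E|X_J-\Pi\hat z|^2\ge\Phi_J .\tag{7}$$

*Counting bits.* A time in $(j\ell,(j+1)\ell]$ lies in $\Lambda(J)$ for at most two windows of length $\ell$, those with $m=j+2$ and $m=j+3$. A bit emitted at that time is counted for the first only if its delay is less than $3\ell$. It is counted for the second only if its delay is less than $4\ell$. Thus

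$$\sum_{|J|=\ell}N_J\le H\,[R(3\ell)+R(4\ell)].\tag{8}$$

*Limits.* As $\delta\downarrow0$, the covariance eigenvalues of $\Pi Y_J$ increase to those of $Y_J$, by the min-max principle. Hence $F_J$ converges monotonically. At scale $\ell$ there are $H/(2\ell)-1$ windows of each type $a$ with $m\ge2$. Also,

$$\sum_\ell\Theta_\ell[R(3\ell)+R(4\ell)]=\sum_\ell\theta_\ell\rho_\ell .$$

Combine Eqs. 6–8, let $\delta\to0$, divide by $H$ and let $H\to\infty$. This gives

$$D\ge\sum_\ell\Big\{\frac1{2\ell}\sum_{a,i}f(v_{\ell,a,i},\theta_\ell)-2\theta_\ell\rho_\ell\ln2\Big\}.$$

Each $\theta_\ell$ can be optimized separately. By Eq. 5, $D$ is at least every finite partial sum of Eq. 2. ∎

### Proof of Theorem 1B

**Lemma 2.** *For every integer $b\ge0$, a standard normal variable has a $b$-bit quantizer whose error has mean zero and variance at most $2^{-b}$.*

*Proof.* Decode each cell by its conditional mean, which centers the error and minimizes its mean square. The case $b=0$ is trivial. For $b=1$, the sign gives $1-2/\pi<1/2$. For $b=2,3$, the thresholds $0,\pm1$ give an error below $0.118<1/8$.

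For $b\ge4$, we use the companding rule of Panter and Dite (18). Let $\varphi$ be the normal density and $A=\int\varphi^{1/3}$, so that $A^3=6\sqrt3\,\pi$. Cut the line into $N=2^b$ intervals of equal $\varphi^{1/3}$-mass. One cut is at $0$. In a given interval, let $c$ be the endpoint nearest $0$, and put $F(x)=|\int_c^x\varphi^{1/3}|$. Monotonicity of $\varphi$ gives $|x-c|\varphi(x)^{1/3}\le F(x)$. The interval therefore contributes at most

$$\int F^2\varphi^{1/3}=\tfrac13(A/N)^3 .$$

The total is at most $2\sqrt3\,\pi/N^2$, which is less than $1/N$ for $N\ge16$. ∎

Assume $\sum_\ell d_\ell(\rho_\ell)<\infty$. In layer $\ell$, take the reverse water-filling rates $r_{a,i}$ that attain $d_\ell(\rho_\ell)$. Only finitely many are nonzero. In the $j$th pair of windows, $m=2j$ and $m=2j+1$ with $j\ge1$, quantize component $(a,i)$ by Lemma 2 using

$$b_{a,i}(j)=\lfloor3jr_{a,i}\rfloor-\lfloor3(j-1)r_{a,i}\rfloor\quad\text{bits}.$$

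*Rate.* Put $B_a=3\sum_ir_{a,i}$, so that $B_1+B_2\le6\ell\rho_\ell$. Since $\Gamma_{\ell,1}$ is a restriction of $\Gamma_{\ell,2}$, we have $v_{\ell,1,i}\le v_{\ell,2,i}$ and hence $B_1\le B_2$. By time $(2j-1)\ell$, the layer has emitted at most $jB_1+(j-1)B_2\le3\rho_\ell(2j-1)\ell$ bits. By time $2j\ell$, it has emitted at most $3\rho_\ell\cdot2j\ell$ bits. The rate constraint holds.

*Error.* The quantization errors of the terms in Eq. 1 are independent and centered, so their variances add. Write $3r_{a,i}=b+y$, with $b$ an integer and $0\le y<1$. The long-run average of $2^{-b_{a,i}(j)}$ is

$$2^{-b}(1-y/2)\le e^{-(b+y)/2}\le4^{-r_{a,i}} .$$

Each individual term is at most $2\cdot4^{-r_{a,i}}$. At most $H/(2\ell)$ pairs with $j\ge1$ meet $[0,H)$. The contribution of $(\ell,a,i)$ to the average error over $[0,H]$ is therefore at most $v_{\ell,a,i}4^{-r_{a,i}}/\ell$ for every $H$, and its upper limit is at most half of this. These bounds are summable. Dominated convergence gives $D\le\sum_\ell d_\ell(\rho_\ell)$. ∎

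### Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Use Eq. 5 with $\theta=\mu/\ell$ in each term of Eq. 2. This gives

$$D\ge D(\mu)+2\mu\ln2\,[\lambda(\mu)-24\lambda].$$

For the upper bound, apply Theorem 1B with $\rho_\ell=\frac1{4\ell}\sum_{a,i}\log_2^+(\ell v_{\ell,a,i}/\mu)$. ∎

*Proposition 1.* The input $u$ is a function of the seed and earlier bits. The sensors can therefore add or subtract its effect on $y$. Observing $y$ is thus equivalent to observing the normalized innovation $W$ of the uncontrolled plant. The Kalman estimate is $\hat x=\xi+\chi$, where

$$\xi(t)=\int_0^te^{\mathsf A(t-s)}\mathsf L\,dW(s),\qquad\dot\chi=\mathsf A\chi+\mathsf Bu,\quad\chi(0)=0 .$$

Complete the square in the cost and use the orthogonality of the filter error. The cost on $[0,H]$ exceeds the unconstrained optimum by

$$\int_0^H\mathbb E|\mathsf S^{1/2}(u+\mathsf K\hat x)|^2\,dt .$$

The integrand is $\mathbb E|z-\hat z|^2$, with $z=\mathsf S^{1/2}\mathsf K\xi$ and $\hat z=-\mathsf S^{1/2}(u+\mathsf K\chi)$. The causal linear map $u\mapsto\hat z$ has the causal inverse

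$$u=-\mathsf K\chi-\mathsf S^{-1/2}\hat z,\qquad\dot\chi=(\mathsf A-\mathsf B\mathsf K)\chi-\mathsf B\mathsf S^{-1/2}\hat z .\qquad∎$$

### Lower bound for trail following

**Lemma 3.** *Let $\Delta>0$ and $0<\varepsilon<1$, and put $c=(\frac12+\ln\frac1\varepsilon)/(\Delta\ln2)$. For the task in Eq. 3, every controller on every nerve satisfies*

$$D\ge(1-\varepsilon)\,\kappa\sum_i\frac{\sigma_i^2}{R(\tau_i+\Delta)+c}.$$

*Proof.* Use frames $[m\Delta,(m+1)\Delta)$ with $m\ge m_0$, where $m_0\Delta\ge\tau_n$. Let $H$ be a multiple of $\Delta$. On frame $m$, the path $\sigma_iW_i(\cdot-\tau_i)$ is its linear interpolant plus a Brownian bridge $B_{i,m}$. The coefficients of this bridge in the orthonormal sine basis are independent Gaussians with variances $\alpha_i/\omega^2$, $\omega=1,2,\dots$, where $\alpha_i=\sigma_i^2\Delta^2/\pi^2$. Write $B_m=(B_{1,m},\dots,B_{n,m})$.

Let $G$ consist of the seed, the endpoint values of all these paths on all frames, and the paths before frame $m_0$. The bridges are mutually independent and independent of $G$.

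For $1\le i\le n$, let $U_{i,m}$ consist of $G$, the bridges of frames before $m$, and the bits that are emitted by $m\Delta-\tau_i$ and arrive before $(m+1)\Delta$. Define $U_{0,m}$ in the same way, with no restriction on emission times. Then

$$U_{n,m}\subset\dots\subset U_{0,m},\qquad (U_{i,m},B_m)\subset U_{i,m+1}.$$

The bridge $B_{i,m}$ depends only on increments of $W_i$ after $m\Delta-\tau_i$. The bits in $U_{i,m}$ are functions of $G$ and the other bridges. So $B_{i,m}$ is independent of $U_{i,m}$ and $(B_{j,m})_{j>i}$ jointly.

*One frame.* Fix $d$ and $\theta_1,\dots,\theta_n>0$, and put $\Theta_i=\sum_{j\ge i}\theta_j$. Let $X_i$ be the first $d$ sine coefficients of $\sum_{j\ge i}B_{j,m}$. Put

$$\Phi_i=\Psi_{\Theta_i}(X_i\mid U_{i-1,m}),\qquad\Phi_{n+1}=0,\qquad F_i=\sum_{\omega\le d}f(\alpha_i/\omega^2,\theta_i).$$

Parts c and d of Lemma 1 give

$$\Phi_i\ge\Phi_{i+1}+F_i-2\Theta_i\,I(B_m;U_{i-1,m}\mid U_{i,m}).$$

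Both $\hat z$ and the linear interpolants on the frame are functions of $U_{0,m}$. By Lemma 1a, the expected squared error integrated over the frame is at least $\Phi_1$. Summing over $i$ and using the chain rule gives

$$\Phi_1\ge\sum_i\big[F_i-2\theta_i\,I(B_m;U_{0,m}\mid U_{i,m})\big].$$

*All frames.* Let $M_i$ be all bits with delay less than $\tau_i+\Delta$ that are emitted in $[0,H]$. For a frame inside $[0,H]$, every bit of $U_{0,m}$ that is not in $U_{i,m}$ belongs to $M_i$. Therefore

$$I(B_m;U_{0,m}\mid U_{i,m})\le I(B_m;M_i\mid U_{i,m})\le\operatorname{Ent}(M_i\mid U_{i,m})-\operatorname{Ent}(M_i\mid U_{i,m+1}).$$

The sum over $m$ telescopes to at most $HR(\tau_i+\Delta)\ln2$. Let $H\to\infty$ and then $d\to\infty$. With $\beta_i=\Delta R(\tau_i+\Delta)\ln2$, we obtain

$$D\ge\frac1\Delta\sum_i\Big[\sum_{\omega\ge1}f(\alpha_i/\omega^2,\theta_i)-2\theta_i\beta_i\Big].$$

*Choice of levels.* Let $K_i>1$ solve $K_i-\ln K_i=\beta_i+\frac32$, and put $\theta_i=\alpha_i/K_i^2$. Then

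$$\sum_{\omega\ge1}f(\alpha_i/\omega^2,\theta_i)\ge\int_1^\infty f(\alpha_i/x^2,\theta_i)\,dx=\theta_i(4K_i-3-2\ln K_i).$$

The $i$th bracket is thus at least $2\alpha_i/K_i$. Finally, $\ln K\le\varepsilon K-1+\ln\frac1\varepsilon$ gives $(1-\varepsilon)K_i\le\beta_i+\frac12+\ln\frac1\varepsilon$, and the claim follows. ∎

### Proof of Theorem 2

*Part A, lower bound.* For small $\Delta$, we have $R(\tau_i+\Delta)=R(\tau_i)$ for all $i$. Apply Lemma 3 to the scaled nerve, let $\Omega\to\infty$, and then let $\varepsilon\to0$.

*Part A, upper bound.* We use the following case of Theorem 1 of ref. 12. Let independent vectors $\xi_n,\dots,\xi_1$, with $\xi_i\sim N(0,s_i\,\mathrm{Id}_N)$, be revealed in that order. Suppose that $Nr_i$ bits may be sent just after $\xi_i$ is revealed. Then their sum can be reconstructed with mean squared error per coordinate tending to $\sum_is_i4^{-(r_1+\dots+r_i)}$ as $N\to\infty$.

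Choose $\Delta$ so that $T_\nu<\tau_i$ implies $T_\nu\le\tau_i-\Delta$, and use the frames of Lemma 3. *Stage $i$* for frame $m$ takes place at time $(m+1)\Delta-\tau_i$. By then, the sensors know the disturbances $j\ge i$ on the whole frame. Any channel with delay less than $\tau_i$ delivers the bits of this stage by the start of the frame.

Each channel offers $\lfloor\Delta\Omega R_\nu\rfloor$ bits per frame. This respects its rate constraint, since no emission occurs before time $\Delta$. The sets of channels available to the stages are nested. For large $\Omega$, the bits can therefore be assigned to channels if, for each $i$, stages $1,\dots,i$ together use at most a fixed fraction below 1 of $\Delta\Omega R(\tau_i)$ bits per frame.

Fix small $\eta,\varepsilon>0$, and now put $K_i=(1-\eta)\Delta R(\tau_i)\ln2$. We code three parts of $z$.

1. *Endpoints.* At stage 1, quantize the difference between $z((m+1)\Delta)$ and the previous endpoint estimate. Use a grid on $[-\Omega,\Omega]$ that includes both ends and has spacing at most $1/\Omega$. This takes $O(\log\Omega)$ bits. If $\zeta_m$ is the increment of $z$ over the frame, the endpoint errors satisfy
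$$|e_{m+1}|\le\max\big(1/\Omega,\ |e_m|+|\zeta_m|-\Omega\big).$$
Iterating bounds $|e_m|$ by $1/\Omega$ plus the largest sum of the last $j\ge0$ terms $|\zeta|-\Omega$, apart from a vanishing initial transient. Since $x_+^2\le e^x$,
$$\limsup_m\mathbb Ee_m^2\le2\Omega^{-2}+2\sum_{j\ge1}\big(e^{-\Omega}\,\mathbb Ee^{|\zeta|}\big)^j=O(\Omega^{-2}).$$

2. *Sine coefficients with $\omega\le\varepsilon\Omega$.* At stage 1, quantize each coefficient of the summed bridge by Lemma 2, with $\lceil2\log_2(\Omega/\omega)\rceil$ bits. This takes $O(\Omega\varepsilon\log\frac1\varepsilon)$ bits and leaves error $O(\varepsilon/\Omega)$ per frame.

3. *The remaining coefficients.* For $j\ge1$, group those with $j\varepsilon\Omega<\omega\le(j+1)\varepsilon\Omega$. Add independent Gaussians from the seed so that all coefficients of disturbance $i$ in the group have variance $\alpha_i/(j\varepsilon\Omega)^2$. The decoder later subtracts this padding. Apply the sequential coding theorem with
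$$r_1+\dots+r_i=\log_2^+\frac{K_i}{j\varepsilon}.$$
The $r_i$ are nonnegative because $K_i$ is nondecreasing. Only finitely many groups receive bits, and their sizes tend to infinity with $\Omega$.

For the third part, compare the sums over $j$ with integrals of nonincreasing functions. Stages $1,\dots,i$ use at most

$$(1+o(1))\,\Omega\int_0^\infty\log_2^+\frac{K_i}x\,dx=(1+o(1))(1-\eta)\,\Delta\Omega R(\tau_i)$$

bits per frame. The error per frame is at most

$$\frac{1+o(1)}\Omega\sum_i\alpha_i\int_0^\infty\frac{dx}{\max(x,K_i)^2}=\frac{1+o(1)}\Omega\sum_i\frac{2\alpha_i}{K_i}.$$

If $\varepsilon$ is small enough relative to $\eta$, all three parts fit on the channels. By the triangle inequality in $L^2$, the endpoint errors change the total error by $o(1/\Omega)$. Dividing by $\Delta$ gives

$$\limsup_{\Omega\to\infty}\Omega D^{(\Omega)}\le\frac\kappa{1-\eta}\sum_i\frac{\sigma_i^2}{R(\tau_i)}+O(\varepsilon).$$

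Let $\varepsilon\to0$ and then $\eta\to0$.

*Part B.* For the upper bound, take a minimizer $C$ for $V_k$. For each $i$ with $C_i>C_{i-1}$, use a channel of delay $(1-\eta)\tau_i$ and rate $(1-\eta)(C_i-C_{i-1})$. This nerve has area at most 1 and at most $k$ delays. For small $\eta$, it has $R(\tau_i)=(1-\eta)C_i$. Apply part A with $\Omega=\lambda$, and let $\eta\to0$.

For the lower bound, take any nerve with area at most $\lambda$ and at most $k$ delays. If $R(\tau_1+\Delta)=0$, Lemma 3 bounds $D$ below by a positive constant independent of $\lambda$. Otherwise, the numbers $C_i=R(\tau_i+\Delta)+c$ take at most $k$ values. With $C_0=0$, they satisfy

$$\sum_i\frac{C_i-C_{i-1}}{\tau_i}\le\Big(1+\frac\Delta{\tau_1}\Big)\lambda+\frac c{\tau_1}.$$

Rescaling $C$ and applying Lemma 3 gives

$$D\ge\frac{(1-\varepsilon)\,\kappa V_k}{(1+\Delta/\tau_1)\lambda+c/\tau_1}.$$

Let $\lambda\to\infty$ and then $\Delta,\varepsilon\to0$.

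*Part C.* The constraint is $\sum_iw_iC_i\le1$. Summation by parts gives

$$\sum_i\frac{\sigma_i^2}{C_i}=\frac{S_1}{C_1}-\sum_{i\ge2}S_i\Big(\frac1{C_{i-1}}-\frac1{C_i}\Big).$$

Replacing each $S_i$ by $\hat S(1/\tau_i)$ leaves $S_1$ unchanged and can only lower this expression. Reversing the summation by parts and using Cauchy–Schwarz gives

$$\sum_i\frac{\sigma_i^2}{C_i}\ge\sum_i\frac{p_iw_i}{C_i}\ge\Big(\sum_iw_i\sqrt{p_i}\Big)^2 .$$

The second inequality is an equality exactly when $C_i\propto\sqrt{p_i}$ and the constraint is tight. This sequence is nondecreasing. It changes value only at vertices of $\hat S$, where $\hat S(1/\tau_i)=S_i$, so it also gives equality in the first inequality. ∎

### Proof of Corollary 2

(A) By the uniqueness in Theorem 2C, $V_1=V_\infty$ exactly when all $p_i$ are equal. This means that $\hat S$ is linear, which holds exactly when $\tau_iS_i\le\tau_1S_1$ for all $i$.

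(B) The choice $C_i=2^i/n$ gives $V_\infty\le n^2$. Now let $C$ be feasible for $V_k$. Split $\{1,\dots,n\}$ into exactly $k$ runs on each of which $C$ is constant, with lengths $n_1,\dots,n_k$. A run from $i$ to $j$ contributes at least $2^j/C_i$ to the objective and at least $C_i/2^{i+1}$ to the constraint. Cauchy–Schwarz and convexity give

$$V_k\ge\Big(\sum_{b=1}^k2^{(n_b-2)/2}\Big)^2\ge\frac{k^2}4\,2^{n/k}.\qquad∎$$
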